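# EXACT ERROR BOUNDS FOR THE SECANT METHOD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give an a posteriori error bound for the secant method in real Banach spaces. It holds under a weaker condition than Potra's, and it never exceeds the step-length bounds of Potra and Argyros. For the mean-value divided difference we determine exactly the set of limits compatible with one step. Suppose further that the Lipschitz bound is strict and that distinct iterates converge to a regular zero. Then in Hilbert space the enclosure is exact at all late steps, even given everything computed earlier. In finite-dimensional normed spaces it is asymptotically exact in the same sense.

AMS Subject Classification: Primary 65J15; Secondary 65H10

Key Words: Banach space, secant method, a posteriori error bound, projective tensor norm

## I. Introduction

We consider the secant iteration

$$x_{n+1}=x_n-\delta f(x_{n-1},x_n)^{-1}f(x_n) \tag{1}$$

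for an equation

$$f(x)=0. \tag{2}$$

Here $f$ acts between real Banach spaces $E$ and $\hat E$, and $\delta f$ is a consistent approximation of $f'$. The standard example is the *mean-value divided difference*

$$Mf(x,y)=\int_0^1 f'(x+t(y-x))\,dt .$$

The Banach space theory goes back to Sergeev [12] and Schmidt [11]. Potra [8], [9] found a convergence condition and error bounds that are attained by certain scalar quadratics; see also Yamamoto [15]. Argyros [1, Theorem 2] refined one of these bounds by renormalizing the Lipschitz constant at each step, under an additional family of inequalities (H). Later papers introduce center-Lipschitz constants [2], [3] or other moduli of continuity [7]. That a bound is attained for some problems does not tell us whether it can be improved for the data of a given computation. This is the question studied here.

Theorem 2 removes (H), weakens Potra's condition, and improves both Potra's and Argyros's bound. For general consistent approximations, Proposition 1 shows that the new bound is optimal in terms of the Lipschitz constant and the three distances between $x_{n-1},x_n,x_{n+1}$, provided $\|x_{n+1}-x_n\|\le\|x_{n+1}-x_{n-1}\|$.

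For $\delta f=Mf$ we obtain more. The classical product $\|x-x_n\|\,\|x-x_{n-1}\|$ in the interpolation remainder can be replaced by the projective norm of a symmetric tensor. In every Banach space, the resulting enclosure is exactly the set of limits compatible with the current step (Theorem 3). Theorem 4 treats the case where all earlier function values and divided differences are known as well. It assumes a strict Lipschitz bound and distinct iterates converging to a regular zero. The enclosure is then eventually exact in Hilbert space, and asymptotically exact in every space with a smooth cutoff function.

Measuring a bound against all problems that share the given data is the viewpoint of information-based complexity [13] and of performance estimation [10].

We end with two examples. In the second, along two thirds of the steps, the new bound is asymptotic to the true error while the bound of [1] is twice as large.

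## II. Error estimates for the secant method

Let $U\subset E$ be open and convex. Let $f:\bar U\to\hat E$ be continuous, and Fréchet differentiable on $U$. Let $\delta f:U\times U\to L(E,\hat E)$ and $x_{-1},x_0\in U$. Open and closed balls are written $U(x,r)$ and $\bar U(x,r)$. Put

$$D_n=\delta f(x_{n-1},x_n),\qquad L_n(x)=f(x_n)+D_n(x-x_n)=D_n(x-x_{n+1}),$$

$$q_n=\|x_n-x_{n-1}\|,\qquad r_n=\|x_{n+1}-x_n\|,\qquad p_n=\|x_{n+1}-x_{n-1}\|.$$

If $f(x_n)=0$, the iteration stops and $x_n$ counts as its limit. Our estimates concern the steps actually performed, for which $r_n>0$.

For $\nu\ge0$ and $\Gamma\ge2\sqrt\nu$, let

$$\rho(\Gamma,\nu)=\tfrac12\big(\Gamma-\sqrt{\Gamma^2-4\nu}\big)$$

be the smaller root of $t^2-\Gamma t+\nu$. It is nonincreasing in $\Gamma$, strictly increasing in $\nu$, and at most $\sqrt\nu\le\Gamma/2$. Moreover,

$$t\le\Gamma/2\ \text{ and }\ t^2-\Gamma t+\nu\ge0\quad\Longrightarrow\quad t\le\rho(\Gamma,\nu). \tag{3}$$

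**Definition 1.** A number $\gamma>0$ is *admissible at step $n$* if $D_n$ is invertible and

$$\gamma\,\|D_n^{-1}(\delta f(x,y)-f'(z))\|\le\|x-z\|+\|y-z\|\qquad(x,y,z\in U). \tag{4}$$

The largest admissible number is written $\gamma_n=1/h_n$. We exclude the trivial case $h_n=0$, in which $f$ is affine. An admissible $\gamma$ satisfies *Potra's condition* at step $n$ if

$$\gamma-q_n\ge2\sqrt{\gamma r_n},\qquad U(x_n,\sigma_n(\gamma))\subset U, \tag{$P_n$}$$

where $\sigma_n(\gamma)=\rho(\gamma-q_n,\gamma r_n)$.

The inequality in $(P_n)$ is equivalent to $\gamma-q_n-2r_n\ge2\sqrt{r_n(q_n+r_n)}$. Shifting the variable of the quadratic by $r_n$ gives

$$\sigma_n(\gamma)=r_n+\rho\big(\gamma-q_n-2r_n,\ r_n(q_n+r_n)\big). \tag{5}$$

In this notation the earlier results read as follows.

**Theorem 1** (Potra [8], [9]; Argyros [1]). *Let $U$ be a ball centered at $x_0$, and let $\gamma_0$ satisfy $(P_0)$. Then* (1) *converges to a solution $x^*$ of* (2)*, and*

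$$\|x_{n+1}-x^*\|\le c_n^P:=\rho\big(\gamma_0-q_0-2\|x_{n+1}-x_0\|,\ r_n(q_n+r_n)\big).$$

*If the inequalities* (H) *of* [1] *also hold, then*

$$\|x_{n+1}-x^*\|\le c_n^A:=\rho\big(\gamma_n-q_n-2r_n,\ r_n(q_n+r_n)\big).$$

These are formulas (16) and (21) of [1]. Indeed, $c_n^A=[a_n^2+r_n(q_n+r_n)]^{1/2}-a_n$, where $4a_n^2=(\gamma_n-q_n)^2-4\gamma_nr_n$.

**Definition 2.** For $u,v\in E$ let

$$\pi(u,v)=\inf\Big\{\sum_i\|y_i\|\,\|z_i\|:\ \sum_i y_i\otimes z_i=\tfrac12(u\otimes v+v\otimes u)\Big\},$$

where the sums are finite.

By the Hahn–Banach theorem and symmetrization,

$$\pi(u,v)=\max\{B(u,v):\ B\text{ a symmetric bilinear form on }E,\ \|B\|\le1\}. \tag{6}$$

Thus $\pi$ is a seminorm in each variable, and $\pi(u,v)\le\|u\|\|v\|$. Equality holds in Hilbert space, as one sees from a reflection exchanging $u/\|u\|$ and $v/\|v\|$. In every other real Banach space it fails for some pair [5], [6]. Polarization gives the computable estimate

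$$\pi(u,v)\le\tfrac14\big(\|u+v\|^2+\|u-v\|^2\big). \tag{7}$$

For two distinct unit coordinate vectors in the maximum norm, the right side is $1/2$.

**Definition 3.** For general $\delta f$ put

$$\lambda_n=q_n+r_n,\qquad \nu_n=\tfrac12r_n(q_n+r_n+p_n). \tag{8}$$

For $\delta f=Mf$ we may instead use

$$\lambda_n=p_n,\qquad \nu_n=\pi(x_{n+1}-x_n,\ x_{n+1}-x_{n-1}). \tag{9}$$

An admissible $\gamma$ satisfies $(Q_n)$ if

$$\gamma-\lambda_n-r_n\ge2\sqrt{\nu_n},\qquad x_{n+1}\in U,\qquad U(x_{n+1},\tau_n(\gamma))\subset U, \tag{$Q_n$}$$

where $\tau_n(\gamma)=\rho(\gamma-\lambda_n-r_n,\nu_n)$.

With either choice,

$$p_n\le\lambda_n\le q_n+r_n,\qquad \nu_n\le\tfrac12r_n(q_n+r_n+p_n)\le r_n(q_n+r_n). \tag{10}$$

Both $(P_n)$ and $(Q_n)$ persist when $\gamma$ increases.

**Theorem 2.** *Let $\gamma_0$ satisfy $(Q_0)$; this is the case whenever it satisfies $(P_0)$. Then:*

(a) *The iteration* (1) *is well defined and converges to a solution $x^*\in\bar U$. For every $n$, the number $\gamma_n$ satisfies $(Q_n)$, and also $(P_n)$ if $n\ge1$.*

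(b) *For $0\le j\le n$ put $d_{jn}=\|x_{n+1}-x_j\|+\|x_{n+1}-x_{j-1}\|$. Then $\gamma_j-d_{jn}\ge2\sqrt{\nu_n}$, and*

$$\|x_{n+1}-x^*\|\le b_n:=\min_{0\le j\le n}\rho(\gamma_j-d_{jn},\ \nu_n). \tag{11}$$

(c) *Under the hypotheses of Theorem 1, without* (H)*, we have $b_n\le\min\{c_n^P,c_n^A\}$. The inequality is strict if $\nu_n<r_n(q_n+r_n)$, in particular if $p_n<q_n+r_n$.*

The term $j=0$ of (11) needs no Lipschitz constant other than $h_0$. The proof rests on two lemmas.

**Lemma 1.** *Let $x_{n-1},x_n\in U$ and $x\in\bar U$.*

(a) *If $\gamma$ is admissible at step $j$, then*

$$\gamma\|D_j^{-1}(f(x)-L_n(x))\|\le\tfrac12\|x-x_n\|\big(q_n+\|x-x_n\|+\|x-x_{n-1}\|\big).$$

(b) *Let $\delta f=Mf$, and let $|\cdot|$ be an equivalent norm on $\hat E$ for which $\operatorname{Lip}f'\le2$. Then*

$$|f(x)-L_n(x)|\le\pi(x-x_n,\ x-x_{n-1}).$$

*Proof.* By continuity we may take $x\in U$.

(a) With $z_t=x_n+t(x-x_n)$,

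$$f(x)-L_n(x)=\int_0^1(f'(z_t)-D_n)(x-x_n)\,dt .$$

Apply (4) together with $\|z_t-x_{n-1}\|\le(1-t)q_n+t\|x-x_{n-1}\|$.

(b) Put $u=x-x_n$ and $v=x-x_{n-1}$, and fix a representation as in Definition 2. Let $Z$ be the finite-dimensional span of $x,x_n,x_{n-1}$ and all $y_i,z_i$. Let $g$ be the restriction of $\ell\circ f$ to $U\cap Z$, where $\ell$ is a functional of norm one for $|\cdot|$. If $g\in C^2$, the Hermite–Genocchi formula reads

$$g(x)-g(x_n)-Mg(x_{n-1},x_n)u=B(u,v),$$

$$B=\int_0^1\!\!\int_0^1t\,g''\big(x_n+t(x_{n-1}-x_n)+stv\big)\,ds\,dt .$$

The form $B$ on $Z$ is symmetric and has norm at most $1$. Hence

$$|B(u,v)|=\Big|\sum B(y_i,z_i)\Big|\le\sum\|y_i\|\|z_i\|.$$

For general $g$, mollify near the triangle with vertices $x,x_n,x_{n-1}$. This does not increase $\operatorname{Lip}g'$, and the mollified functions converge in $C^1$, so the same bound holds for the remainder of $g$. Take the supremum over $\ell$ and the infimum over representations. ∎

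For $\delta f=Mf$, admissibility of $\gamma$ at step $j$ means exactly that $\operatorname{Lip}f'\le2$ for the norm $|y|=\gamma\|D_j^{-1}y\|$. To see this, put $x=y$ in (4) for one direction and integrate for the other. So with either choice (8) or (9),

$$\gamma\|D_j^{-1}f(x_{n+1})\|\le\nu_n\qquad\text{if $\gamma$ is admissible at step $j$.} \tag{12}$$

The next lemma adapts the invariance argument of Potra [8].

**Lemma 2.** *Let $\gamma$ be admissible at step $n$.*

(a) *$(P_n)$ implies $(Q_n)$ and $r_n+\tau_n(\gamma)\le\sigma_n(\gamma)$.*

(b) *If $(Q_n)$ holds, then $\gamma'=\gamma-\lambda_n$ is admissible at step $n+1$ and satisfies $(P_{n+1})$. Moreover $\sigma_{n+1}(\gamma')\le\tau_n(\gamma)$.*

(c) *If $(Q_n)$ holds, the iteration converges to a zero $x^*$ with $\|x_{n+1}-x^*\|\le\tau_n(\gamma)$. There is no other zero $y\in\bar U$ with $\|y-x_{n+1}\|\le\frac12(\gamma-\lambda_n-r_n)$.*

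*Proof.* (a) This follows from (5) and (10). Note that $r_n<\sigma_n(\gamma)$, so $x_{n+1}\in U$.

(b) We have $\gamma\|D_n^{-1}(D_{n+1}-D_n)\|\le\lambda_n$. In case (8), compare both operators with $f'(x_n)$. In case (9), use

$$D_{n+1}-D_n=\int_0^1\big[f'(x_n+t(x_{n+1}-x_n))-f'(x_n+t(x_{n-1}-x_n))\big]dt .$$

Since $\gamma'\ge r_n>0$, Banach's lemma shows that $D_{n+1}$ is invertible and that $\gamma'\|D_{n+1}^{-1}y\|\le\gamma\|D_n^{-1}y\|$ for all $y$. Thus $\gamma'$ is admissible, and $\gamma'r_{n+1}\le\nu_n$ by (12). As $\gamma'-q_{n+1}=\gamma-\lambda_n-r_n$, the remaining assertions follow.

(c) Alternating (b) and (a) shows that the iteration is well defined and that $\sum_{k>n}r_k\le\tau_n(\gamma)$. The limit is a zero by (12), since $\nu_k\to0$.

Let $y$ be a zero as in the statement. Put $t=\|y-x_{n+1}\|$ and $\sigma=\sigma_{n+1}(\gamma')$. Lemma 1(a) gives

$$\gamma'(t-r_{n+1})\le\gamma'\|y-x_{n+2}\|\le t(q_{n+1}+t).$$

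By (3), $t\le\sigma\le\sqrt{\nu_n}$. If the iteration stops at $x_{n+1}$, then $\sigma=0$ and we are done. Otherwise, the identity $\sigma(q_{n+1}+\sigma)=\gamma'(\sigma-r_{n+1})$ and (5) yield

$$\|y-x_{n+2}\|\le\sigma-r_{n+1}\le\tfrac12(\gamma'-\lambda_{n+1}-r_{n+1}).$$

So the argument can be repeated. It gives $\|y-x_{k+1}\|\le\sqrt{\nu_k}$ for all $k\ge n$, whence $y=x^*$. ∎

*Proof of Theorem 2.* Part (a) follows from Lemma 2, because $\gamma_{n+1}\ge\gamma_n-\lambda_n$.

(b) Apply Lemma 2 repeatedly, starting from $\gamma_j$ at step $j$. With

$$\Delta=\gamma_j-\sum_{i=j}^n\lambda_i-r_n,\qquad e=\|x_{n+1}-x^*\|,$$

we obtain $\Delta\ge2\sqrt{\nu_n}$ and $e\le\Delta/2$.

Consider the polygonal paths $x_{j-1},x_{j+1},\dots$ and $x_j,x_{j+2},\dots$, continued while the index is at most $n+1$. One ends at $x_n$ and the other at $x_{n+1}$, and their total length is $\sum_{i=j}^np_i$. Hence $d_{jn}\le\sum_{i=j}^np_i+r_n$, and so $\gamma_j-d_{jn}\ge\Delta$.

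With $z_s=x_{n+1}+s(x^*-x_{n+1})$ we have

$$x^*-x_{n+1}=-D_j^{-1}f(x_{n+1})+\int_0^1\big(I-D_j^{-1}f'(z_s)\big)(x^*-x_{n+1})\,ds. \tag{13}$$

By (4), $\gamma_j\|I-D_j^{-1}f'(z_s)\|\le d_{jn}+2se$. Together with (12) this gives $\gamma_je\le\nu_n+d_{jn}e+e^2$. Now (3) proves (11).

(c) By (a), $c_n^A$ is defined. Compare $c_n^P$ and $c_n^A$ with the terms $j=0$ and $j=n$ of (11). It suffices to use (10), the monotonicity of $\rho$, and the inequalities

$$d_{0n}\le q_0+2\|x_{n+1}-x_0\|,\qquad d_{nn}=r_n+p_n\le q_n+2r_n .\qquad∎$$

**Facts.** (a) The estimate combines with residuals, as in [1, Theorem 3], and with center-Lipschitz constants, as in [2], [3]. Suppose that $0<k\le h_j$ and

$$\|I-D_j^{-1}f'(z)\|\le k(\|z-x_j\|+\|z-x_{j-1}\|)\qquad(z\in U).$$

Let $\|D_j^{-1}f(x_{n+1})\|\le\varepsilon\le h_j\nu_n$. For $t\ge0$ the polynomial $kt^2-(1-kd_{jn})t+\varepsilon$ is at most $h_j(t^2-(\gamma_j-d_{jn})t+\nu_n)$. So (13) and (3) give

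$$\|x_{n+1}-x^*\|\le\rho(1/k-d_{jn},\ \varepsilon/k)\le\rho(\gamma_j-d_{jn},\nu_n).$$

(b) For $\delta f=Mf$, the inequality in $(Q_0)$ holds as soon as

$$\sqrt{h_0r_0}+\sqrt{h_0p_0}\le1. \tag{14}$$

Potra's inequality is (14) with $p_0$ replaced by $q_0+r_0$.

Over all Banach spaces, (14) is sharp for every triple of positive distances $q,r,p$. In $\mathbb R^2$ with the $\ell^1$ norm take $x_0=(-r,0)$ and $x_{-1}=(s-p,-s)$, with $s\in[0,p]$ chosen so that $q_0=q$. Let

$$f(z)=z-h(z_1+z_2+r)(z_1+z_2+p)\,(1,0).$$

Then $D_0=I$, $x_1=0$ and $h_0=h$. If $h$ is slightly larger than $(\sqrt r+\sqrt p)^{-2}$, the equation $t=h(t+r)(t+p)$ has no real root, so $f$ has no zero.

## III. Exactness of the estimates

For general consistent approximations, the term $j=n$ of (11) is the best function of $h_n,q_n,r_n,p_n$ in the range $r_n\le p_n$. This range contains every step with $r_n\le q_n/2$.

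**Proposition 1.** *Let $q,r,p>0$ satisfy the triangle inequalities and $r\le p$. Put $\nu=\frac12r(q+r+p)$, and let $h>0$ satisfy $1/h-q-2r\ge2\sqrt\nu$. Then there is a problem on a three-dimensional space with $(h_0,q_0,r_0,p_0)=(h,q,r,p)$ and*

$$\|x_1-x^*\|=\rho(1/h-r-p,\ \nu).$$

*Proof.* In $\mathbb R^3$ with the maximum norm let $Z$ be the span of $v=(q,-q,0)$ and $u=(r,p-q,r)$. Then $\|v\|=q$, $\|u\|=r$ and $\|u-v\|=p$. On $Z$ we have $z_1+z_2=\kappa z_3$, where $\kappa=(r+p-q)/r\in[0,2]$. Hence $A(z)=q+\kappa z_3=z_1+(z_2+q)$ satisfies $|A(z)|\le\|z\|+\|z-v\|$.

Let $U=E=\hat E=Z\times\mathbb R$ with the norm $\|z\|+|s|$. Put $x_{-1}=(v,0)$, $x_0=(0,0)$, and

$$G(z,s)=qz_3+\tfrac\kappa2z_3^2+sA(z)+s^2,\qquad f(z,s)=(z-u,\ s-hG(z,s)).$$

Then $G'(z,s)(\zeta,\xi)=(A(z)+\kappa s)\zeta_3+(A(z)+2s)\xi$. It follows that $\operatorname{Lip}G'=2$ and $\|G'(x)\|\le\|x-x_0\|+\|x-x_{-1}\|$.

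Set $\delta f(x_{-1},x_0)=I$, and $\delta f=Mf$ at all other pairs. Then $h_0=h$, $x_1=(u,0)$, and $(Q_0)$ holds with (8). The zeros of $f$ are the points $(u,s)$ with $s^2-(1/h-r-p)s+\nu=0$. Therefore (11) is an equality for $n=0$. ∎

In the rest of this section $\delta f=Mf$, and we use (9). The next result holds in each individual Banach space.

**Theorem 3.** *Let $\gamma$ be admissible at step $n$ and satisfy $(Q_n)$. Then $x^*$ lies in*

$$\Omega=\{x\in\bar U(x_{n+1},\tau_n(\gamma)):\ \gamma\|x-x_{n+1}\|\le\pi(x-x_n,\ x-x_{n-1})\}.$$

*Conversely, each $x\in\Omega$ is the limit of the secant iteration from $x_{n-1},x_n$ for some polynomial $f_x$ of degree at most two. This polynomial has the same values at $x_{n-1},x_n$ and the same $D_n$ as $f$, and $\gamma$ is admissible for it.*

*Proof.* The first assertion follows from Lemmas 1(b) and 2(c). Given $x\in\Omega$, choose $B$ attaining (6) for the pair $x-x_n$, $x-x_{n-1}$. Put

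$$\omega(z)=B(z-x_n,\ z-x_{n-1}),\qquad w=-L_n(x)/\omega(x),\qquad f_x=L_n+\omega\,w. \tag{15}$$

If $\omega(x)=0$, then $L_n(x)=0$ and we take $w=0$.

The function $\omega$ vanishes at $x_{n-1}$ and $x_n$. Its derivative is affine and vanishes at their midpoint. So $f_x$ has the required values and divided difference. Since $\operatorname{Lip}\omega'\le2$ and $\gamma\|D_n^{-1}w\|\le1$, the number $\gamma$ is admissible. Finally $f_x(x)=0$, and Lemma 2(c) identifies $x$ as the limit. ∎

The polynomial $f_x$ need not reproduce the earlier steps, so these might still exclude part of $\Omega$. We now give conditions under which they eventually do not.

**Definition 4.** A *smooth cutoff* on $E$ is a function $\chi:E\to[0,1]$ with Lipschitz derivative that equals $1$ on $\bar U(0,\alpha)$ for some $\alpha\in(0,1)$ and vanishes outside $U(0,1)$.

Smooth cutoffs exist on finite-dimensional spaces, on Hilbert spaces, and on $L^p$ for $2\le p<\infty$.

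We describe the Lipschitz information available at step $n$ by a norm $|\cdot|_n$ on $\hat E$. What is known is that $\operatorname{Lip}_nf'\le2$, where the subscript refers to this norm. For example, a known bound $h_j\le H_j$ corresponds to $|y|_n=\|D_j^{-1}y\|/H_j$. Several such bounds correspond to the maximum of these norms.

**Definition 5.** Let $\mathcal F_n$ be the set of continuous $g:\bar U\to\hat E$, differentiable on $U$, such that $\operatorname{Lip}_ng'\le2$ and

$$g(x_k)=f(x_k)\quad(-1\le k\le n),\qquad Mg(x_{k-1},x_k)=D_k\quad(0\le k\le n).$$

Let $\Sigma_n$ be the set of limits of their secant iterations from $x_{-1},x_0$. For $0<t\le1$ put

$$\Omega_n(t)=\{x\in\bar U(x_{n+1},r_n):\ |D_n(x-x_{n+1})|_n\le t\,\pi(x-x_n,\ x-x_{n-1})\}.$$

All members of $\mathcal F_n$ produce the same iterates up to $x_{n+1}$. Any valid enclosure of the limit based on this information must contain $\Sigma_n$.

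**Theorem 4.** *Assume:*

(i) *$E$ has a smooth cutoff;*

(ii) *the iterates are pairwise distinct and converge to a zero $x^*\in U$ at which $f'(x^*)$ is invertible;*

(iii) *the norms $|\cdot|_n$ are uniformly equivalent to the norm of $\hat E$, and $\operatorname{Lip}_nf'\le2\theta$ for all $n$, with a fixed $\theta\in(0,1)$.*

*Then:*

(a) *For each $t<1$ and all sufficiently large $n$, $\ \Omega_n(t)\subset\Sigma_n\subset\Omega_n(1)$.*

(b) *If $E$ is a Hilbert space, then $\Sigma_n=\Omega_n(1)$ for all sufficiently large $n$.*

(c) *For the norms $|y|_n=\theta\gamma_n\|D_n^{-1}y\|$,*

$$\lim_{n\to\infty}\frac{\sup_{x\in\Sigma_n}\|x-x_{n+1}\|}{\rho(\theta\gamma_n-r_n-p_n,\ \nu_n)}=1 .$$

We need a version of the familiar logarithmic cutoff.

**Lemma 3.** *Let $E$ have a smooth cutoff and let $\varepsilon>0$. There are $R\ge6$ and $\psi:E\to[0,1]$, equal to $1$ on $\bar U(0,1)$ and to $0$ outside $U(0,R)$, with the following property. Let $s>0$, and let $g$ map an open convex set containing $a$ into a Banach space, with*

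$$g(a)=0,\qquad\|g'(a)\|\le Ks,\qquad\operatorname{Lip}g'\le2K .$$

*Put $\psi_s(z)=\psi((z-a)/s)$. Then the derivatives of $\psi_sg$ and $(1-\psi_s)g$ have Lipschitz constant at most $2K(1+\varepsilon)$.*

*Proof.* Take $\psi(z)=\frac1m\sum_{i=1}^m\chi(\alpha^iz)$ and $R=\max\{6,\alpha^{-m}\}$. The derivative of the $i$-th term is supported in the shell $\alpha^{1-i}\le\|z\|\le\alpha^{-i}$, and each point lies in at most two of these shells.

Let $d=\|z-a\|$. For $d<s$ the function $\psi_s$ is constant. For $d\ge s$ we have $\|\psi_s'(z)\|\le C/(md)$, and the local Lipschitz constant of $\psi_s'$ at $z$ is at most $C/(md^2)$. Here $C$ depends only on $\chi$. For such $d$ we also have $\|g'(z)\|\le3Kd$ and $\|g(z)\|\le2Kd^2$.

By the product rule, the local Lipschitz constants of both derivatives are at most $2K+8CK/m$. On a convex set this bound is global. Take $m$ large. ∎

*Proof of Theorem 4.* Put $e_k=\|x_k-x^*\|$. Since $D_k\to f'(x^*)$, the inverses $D_k^{-1}$ are bounded, and Lemma 1(b) gives $e_{k+1}\le Ce_ke_{k-1}$. The iterates are distinct, so no $e_k$ vanishes. Therefore

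$$e_{k+1}/e_k\to0,\qquad q_k/e_{k-1}\to1,\qquad q_{k+1}/q_k\to0. \tag{16}$$

In Steps 1–4, $\hat E$ carries the norm $|\cdot|_n$. The constants $C$, and the meaning of "large $n$", do not depend on the point $x$ chosen in Step 1. The constants are also independent of $n$ and $k$.

*Step 1: reduction to an interpolation problem.* By (iii), one fixed $\gamma>0$ is admissible at step $n$ for all $n$ and all $g\in\mathcal F_n$. For large $n$ it satisfies $(Q_n)$, and

$$\tau_n(\gamma)\le r_n\le\tfrac12(\gamma-p_n-r_n),\qquad \bar U(x_{n+1},r_n)\subset\bar U(x_n,q_n)\subset U .$$

By Lemma 2(c), $\Sigma_n$ is then the set of zeros that members of $\mathcal F_n$ have in $\bar U(x_{n+1},r_n)$. Lemma 1(b) gives $\Sigma_n\subset\Omega_n(1)$.

Fix $t<1$, or $t=1$ if $E$ is a Hilbert space, and let $x\in\Omega_n(t)$. To prove (a) and (b) we must find $g\in\mathcal F_n$ with $g(x)=0$.

*Step 2: changing $f$ near the last step.* Define $\omega$, $w$ and $f_x$ by (15). Then $|w|_n\le t$. Choose $\varepsilon>0$ such that $(1+\varepsilon)\theta\le1$ and, if $t<1$, also $(1+\varepsilon)t\le1$. Take $R$ and $\psi$ from Lemma 3, with $a=x_n$.

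We claim that there is a function $\tilde\omega$ with

$$\tilde\omega=\omega\ \text{ on }\bar U(x_n,q_n),\qquad\tilde\omega=0\ \text{ outside }U(x_n,Rq_n),\qquad t\operatorname{Lip}\tilde\omega'\le2 .$$

If $t<1$, take $\tilde\omega=\psi_{q_n}\omega$.

If $t=1$, we use the extension theorem of Wells [14]; see [4, Proposition 3.2 and Theorem 3.4]. It states that functions $u:S\to\mathbb R$ and $G:S\to E$ on a subset $S$ of a Hilbert space are the restrictions of a function on $E$ and of its $2$-Lipschitz gradient if and only if

$$u(y)\le u(z)+\tfrac12\langle G(y)+G(z),y-z\rangle+\tfrac12\|y-z\|^2-\tfrac18\|G(y)-G(z)\|^2\qquad(y,z\in S).$$

After translating and scaling we may assume $x_n=0$ and $q_n=1$. Prescribe $(\omega,\nabla\omega)$ on $\bar U(0,1)$ and $(0,0)$ outside $U(0,6)$. For two points in the same part, the inequality holds by the necessity half of the theorem. On the unit ball, $|\omega|\le2$ and $\|\nabla\omega\|\le3$. Points in different parts are at distance $d\ge5$, and for such $d$ we have $2+\frac32d+\frac98\le\frac12d^2$. This proves the claim.

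Now put

$$F=L_n+(1-\psi_{2Rq_n})(f-L_n)+\tilde\omega\,w .$$

Lemma 3 applies to $f-L_n$ with $K=\theta$, because $|f'(x_n)-D_n|_n\le\theta q_n$. The last two terms of $F$ have disjoint supports. Hence $\operatorname{Lip}_nF'\le2$. Also $F=f_x$ on $\bar U(x_n,q_n)$, so $F(x)=0$.

The difference $\varphi=F-f$ is supported in $W_n=\bar U(x_n,2R^2q_n)$, and $|\varphi'|_n\le Cq_n$. By (16), for large $n$ the ball $W_n$ contains no $x_k$ with $k\le n-2$. Thus $\varphi(x_k)=0$ for all $k\le n$.

Let $S_k$ be the segment $[x_{k-1},x_k]$. For a differentiable map $g$ write

$$I_kg=\int_{S_k}g'\,ds=q_kMg(x_{k-1},x_k),$$

where $ds$ is arc length. We have

$$I_n\varphi=0,\qquad|I_k\varphi|_n\le Cq_n^2\quad(k<n). \tag{17}$$

It remains to cancel these defects in the earlier divided differences.

*Step 3: correcting functions.* We construct real functions $\beta_k$ on $E$, for $k\ge0$, that do not depend on $n$ or $x$ and have the following properties.

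- (A) The support of $\beta_k$ contains no iterate. For large $n$, the supports of $\beta_0,\dots,\beta_{n-1}$ all miss $W_n$.
- (B) $\int_{S_k}\beta_k\,ds=1$. For $j>k$, either $S_j$ misses the support of $\beta_k$, or $S_j$ is collinear with $S_k$ and $\int_{S_j}\beta_k\,ds=0$.
- (C) The support lies in $\bar U(x_k,2q_k)$, and $|\beta_k|\le C/q_k$, $\|\beta_k'\|\le C/q_k^2$, $\operatorname{Lip}\beta_k'\le C/q_k^3$.

For $k\ge k_0$, let $m_k$ be the midpoint of $S_k$ and put

$$\beta_k(z)=c_kq_k^{-1}\chi\big(4(z-m_k)/q_k\big),$$

where $c_k\in[2,2/\alpha]$ normalizes the integral. By (16), we can choose $k_0$ so large that the following hold for $k\ge k_0$:

- the support lies in the shell $e_{k-1}/5\le\|z-x^*\|\le4e_{k-1}/5$;
- $e_j\ge e_{k-1}$ for $j<k$;
- all $S_j$ and $W_j$ with $j>k$ lie in $\bar U(x^*,(1+4R^2)e_k)\subset U(x^*,e_{k-1}/5)$.

This gives (A)–(C) for these $k$.

For each of the finitely many $k<k_0$, choose $\eta>0$ so that $\bar U(x_{k-1},2\eta)$ contains neither $x^*$ nor another iterate, and meets only those segments that pass through $x_{k-1}$. This is possible, and such segments are finite in number, because the $S_j$ shrink to $x^*\ne x_{k-1}$.

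Put $y_\pm=x_{k-1}\pm\eta(x_k-x_{k-1})/q_k$. Choose $\eta'\in(0,\eta)$ so that the balls $\bar U(y_\pm,\eta')$ meet only segments collinear with $S_k$. Let

$$\beta_k(z)=c_k\Big[\chi\Big(\frac{z-y_+}{\eta'}\Big)-\chi\Big(\frac{z-y_-}{\eta'}\Big)\Big].$$

The segment $S_k$ crosses the first ball and misses the second, so $c_k$ can be chosen to normalize the integral. A later collinear segment has no endpoint in $\bar U(x_{k-1},2\eta)$. It therefore crosses both balls or neither, and its integral is zero. So (A)–(C) hold here too.

*Step 4: restoring the earlier data.* Let $T\in L(E,\hat E)$ satisfy $T(x_k-x_{k-1})=0$, and put

$$g_{k,T}(z)=\beta_k(z)\,T(z-x_k).$$

This map vanishes at every iterate. On the line containing $S_k$ its derivative is $\beta_k(z)T$. By (B) and (C),

$$I_kg_{k,T}=T,\qquad I_jg_{k,T}=0\ \ (j>k),\qquad|I_jg_{k,T}|_n\le C|T|_n\ \ (j<k), \tag{18}$$

and $\operatorname{Lip}_ng_{k,T}'\le C|T|_n/q_k^2$.

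For $k=n-1,n-2,\dots,0$ define successively

$$T_k=-I_k\Big(\varphi+\sum_{k<j<n}g_{j,T_j}\Big).$$

The map in parentheses vanishes at $x_{k-1}$ and $x_k$, so $T_k(x_k-x_{k-1})=0$, as required. Put

$$g=F+\sum_{k<n}g_{k,T_k}.$$

By (17) and (18), $I_k(g-f)=0$ for $0\le k\le n$. By (A), $g(x_k)=f(x_k)$ for $k\le n$, and $g(x)=0$.

We have $|T_k|_n\le Cq_n^2+C\sum_{k<j<n}|T_j|_n$, whence $|T_k|_n\le C(1+C)^{n-1-k}q_n^2$. Consequently

$$\sum_{k<n}\operatorname{Lip}_ng_{k,T_k}'\le C^2q_n^2\sum_{k<n}\frac{(1+C)^{n-1-k}}{q_k^2}=O\Big(\frac{q_n^2}{q_{n-1}^2}\Big)\to0 .$$

The sum is comparable to its last term because, by (16), the ratio of consecutive terms tends to infinity.

Near each point of $W_n$ we have $g=F$. Outside $W_n$ the local Lipschitz constant of $g'$ is at most $2\theta+o(1)$. Hence $\operatorname{Lip}_ng'\le2$ for large $n$, and $g\in\mathcal F_n$. This proves (a) and (b).

*Step 5: proof of* (c). The numbers $\gamma_n$ tend to a finite positive limit, since $D_n\to f'(x^*)$. Put $s_n=\nu_n/(\theta\gamma_n)$, so that $0<s_n=o(r_n)$. The denominator in (c) is $\tau_n(\theta\gamma_n)\sim s_n$, and for large $n$ it bounds the numerator by Lemma 2(c).

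If $\|x-x_{n+1}\|\le s_n$, then

$$|\pi(x-x_n,\ x-x_{n-1})-\nu_n|\le s_n(r_n+p_n+s_n)=o(\nu_n).$$

So for $0<t'<t<1$ and large $n$ we have $\bar U(x_{n+1},t's_n)\subset\Omega_n(t)\subset\Sigma_n$. Let $t'\to1$. ∎

The condition $\theta<1$ cannot be dropped. Let $f(x)=x^2-16$. A function $g$ with $\operatorname{Lip}g'\le2$ that agrees with $f$ at three points agrees with it on their convex hull, since $f-g$ is convex. If the iterates lie on both sides of $4$, then $\Sigma_n=\{4\}$ for large $n$.

## IV. Applications

**Example 1.** We take the test problem of [1]: $f(x)=x^2-16$, $x_{-1}=3$, $x_0=3.2$, and $\delta f(x,y)=x+y$. Here $\gamma_n=x_{n-1}+x_n$. The last two columns of the table use only the term $j=n$ of (11).

| $n$ | error of $x_{n+1}$ | $c_n^P$ | $c_n^A$ | (11) with (8) | (11) with (9) |
|---|---|---|---|---|---|
| 1 | $1.408\cdot10^{-2}$ | $3.493\cdot10^{-2}$ | $2.520\cdot10^{-2}$ | $2.084\cdot10^{-2}$ | $1.762\cdot10^{-2}$ |
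| 2 | $2.240\cdot10^{-4}$ | $4.945\cdot10^{-4}$ | $2.739\cdot10^{-4}$ | $2.488\cdot10^{-4}$ | $2.247\cdot10^{-4}$ |
| 3 | $3.950\cdot10^{-7}$ | $7.182\cdot10^{-7}$ | $3.964\cdot10^{-7}$ | $3.964\cdot10^{-7}$ | $3.964\cdot10^{-7}$ |
| 4 | $1.106\cdot10^{-11}$ | $2.018\cdot10^{-11}$ | $1.110\cdot10^{-11}$ | $1.108\cdot10^{-11}$ | $1.106\cdot10^{-11}$ |

At $n=3$ we have $p_n=q_n+r_n$, and the last three bounds coincide. The relative gain over $c_n^A$ fades as $n$ grows, because in Hilbert space $\nu_n=r_np_n\sim r_nq_n$. In other norms the gain can persist.

**Example 2.** Identify $\mathbb C$ with $\mathbb R^2$ under the maximum norm. Let $f(z)=z^2-1$ and $\delta f=Mf$. The numbers $w_n=(x_n-1)/(x_n+1)$ satisfy $w_{n+1}=w_nw_{n-1}$. Start from $w_{-1}=i\varepsilon$ and $w_0=\varepsilon$, with $\varepsilon>0$ so small that $(P_0)$ holds. Then $w_n$ is real when $3$ divides $n$, and purely imaginary otherwise.

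Since $x_n-1=2w_n/(1-w_n)$, we get $\|x_{n+1}-1\|\sim\frac12q_nr_n$. Moreover

$$h_n=\max_{\|u\|=\|v\|=1}\Big\|\frac{uv}{x_{n-1}+x_n}\Big\|\to1,$$

so $c_n^A\sim q_nr_n$.

For $n\not\equiv2\pmod3$, the directions of $x_{n+1}-x_n$ and $x_{n+1}-x_{n-1}$ approach different coordinate axes. Applying (7) to the normalized vectors gives $\nu_n\le(\frac12+o(1))q_nr_n$. Along these indices, therefore,

$$\frac{b_n}{\|x_{n+1}-x^*\|}\to1,\qquad\frac{c_n^A}{\|x_{n+1}-x^*\|}\to2 .$$
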